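\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defini}{Definition}[section]

\newcommand{\GG}{\mathbb{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\cd}{\overset{d}{\longrightarrow}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf An Elementary Consistency Proof for the Minimum Wasserstein Distance Estimator under Finite Location-scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite location-scale mixture has an unbounded likelihood, and one alternative to maximum likelihood is the minimum Wasserstein distance estimator (MWDE).
Zhang and Chen showed that this estimator is strongly consistent.
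How little is needed to prove their theorem?
We give the parameter space a norm under which a mixture and its mixing distribution have the same $p$th moment.
Consistency then reduces to taking limits in sums of $K$ terms.
The proof dispenses with Helly's lemma, sub-probability limits, the Glivenko--Cantelli theorem, and the sufficient condition for Wasserstein convergence used in the original argument.
It needs no boundedness or continuity of the density, permits an overstated order, and applies unchanged to multivariate normal mixtures.
\end{abstract}

\section{Introduction}

Let $Y$ be a real random variable with a known density $f_0$.
For $\btheta=(\mu,\sigma)$ in $\Theta=\RR\times[0,\infty)$, write $F(\cdot|\btheta)$ for the distribution of $\mu+\sigma Y$.
With $\{\btheta\}$ standing for the unit mass at $\btheta$, put
\[
\GG_K=\Big\{\sum_{k=1}^K w_k\{\btheta_k\}:\ w_k\geq 0,\ \sum_{k=1}^K w_k=1,\ \btheta_k\in\Theta\Big\}.
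\]
Each mixing distribution $G\in\GG_K$ defines a finite location-scale mixture
\[
F(\cdot|G)=\sum_{k=1}^K w_kF(\cdot|\btheta_k),
\]
whose order is the number of support points of $G$.
The task is to recover an unknown $G^*\in\GG_K$ from independent and identically distributed (IID) draws from $F(\cdot|G^*)$.

For $K\geq2$, the likelihood blows up when one subpopulation collapses onto an observation.
The minimum distance method of \citet{wolfowitz} avoids this difficulty.
\citet{belili} applied it to mixtures with the Wasserstein distance, and \citet{bassetti} and \citet{bernton} studied Wasserstein estimators in general parametric models.
The consistency theorem of \citet{bernton} assumes that the parameters which fit nearly optimally form a bounded set.
For a mixture of order $K$, checking this assumption is the heart of the problem.
For a lower order it fails, since a subpopulation of weight zero can lie anywhere.
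\citet[Theorem 2.1]{zhangchen} established the strong consistency of the minimum Wasserstein distance estimator (MWDE) over the whole of $\GG_K$, and outlined an extension to multivariate normal mixtures.

Can their theorem be obtained by elementary means?
We show that it can, once $\btheta$ is measured by the $L^p$ norm of $\mu+\sigma Y$.
Mixing then preserves the $p$th moment exactly.
This identity keeps the subpopulations with non-vanishing weights bounded, and it shows that the others carry no transport cost in the limit.

The ingredients have precedents.
For $p=2$, the moment identity appears in \citet{zhangchen}, where it serves to compute the objective function.
Selecting convergent weights first and convergent support points second is a familiar device.
The closest instance we know is \citet[Lemma C.3]{balanov}, who use it for location parameters under a second moment bound.
Our last step is a finite version of the Riesz--Scheff\'e argument, in which convergence of norms strengthens pointwise convergence.
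The contribution here is the short proof that these ideas yield with the right norm.

Section~\ref{sec:main} collects the facts needed about the Wasserstein distance, defines the MWDE, and proves its existence and consistency.
Section~\ref{sec:compare} compares the argument with the original one, and Section~\ref{sec:conclusion} concludes.

\section{Wasserstein Distance and Minimum Distance Estimation}
\label{sec:main}

\subsection{Wasserstein Distance}

Fix $p\geq1$ and a complete separable metric space $(\Omega,D)$.
All measures in this subsection are Borel probability measures with finite $p$th moment.

\begin{defini}[$p$-Wasserstein distance]
With the infimum taken over all distributions $\pi$ on $\Omega^2$ having marginals $\eta$ and $\nu$,
\[
W_p(\eta,\nu)=\Big\{\inf_\pi\int D^p(x,y)\,\pi(dx,dy)\Big\}^{1/p}.
\]
\end{defini}

The only result that the consistency proof takes from optimal transport theory is that $W_p$ is a metric \citep[Theorem 7.3]{villani03}.
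We use it together with four standard properties.

\begin{itemize}
\item[] {\bf Property 1}.
If $W_p(\eta_m,\eta)\to0$, then $\eta_m\cd\eta$.

\item[] {\bf Property 2} (moving support points).
For finite sums,
\[
W_p^p\Big(\sum_kw_k\{a_k\},\sum_kw_k\{b_k\}\Big)\leq\sum_kw_kD^p(a_k,b_k).
\]

\item[] {\bf Property 3} (changing weights).
For finite sums,
\[
W_p^p\Big(\sum_kw_k\{a_k\},\sum_kv_k\{a_k\}\Big)\leq\max_{j,k}D^p(a_j,a_k)\sum_k|w_k-v_k|.
\]

\item[] {\bf Property 4}.
If $F_N$ is the empirical distribution of $N$ IID draws from a distribution $F$ on $\RR^d$, then $W_p(F_N,F)\to0$ almost surely.
\end{itemize}

Property 1 holds because H\"older's inequality gives $|\int h\,d\eta_m-\int h\,d\eta|\leq W_p(\eta_m,\eta)$ for every bounded $1$-Lipschitz $h$.
For Property 2, send mass $w_k$ from $a_k$ to $b_k$.
For Property 3, leave mass $\min(w_k,v_k)$ at $a_k$ and move the rest in any way.
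Property 4 is classical \citep[Lemma 8.4]{bickel}; the Appendix derives it in a few lines from Properties 2 and 3 and the strong law of large numbers.

\subsection{MWDE and a Norm on the Parameter Space}

Assume from now on that $\EE|Y|^p<\infty$.
Let $F_N$ be the empirical distribution of the sample $x_1,\ldots,x_N$.
An MWDE is any
\begin{equation}
\label{eq:mwde}
\hat G_N\in\argmin_{G\in\GG_K}W_p(F_N,F(\cdot|G)),
\end{equation}
where the ground distance on the sample space is $|x-y|$.

For $\btheta=(\mu,\sigma)\in\RR^2$, define
\[
\|\btheta\|=\{\EE|\mu+\sigma Y|^p\}^{1/p}.
\]
This is a norm, because the map $\btheta\mapsto\mu+\sigma Y$ into $L^p$ is linear and, $Y$ being non-constant, injective.
We use it as the ground distance on $\Theta$.
All norms on $\RR^2$ are equivalent, so the statement $W_p(G_m,G)\to0$ means the same as it does with the Euclidean distance.
By the choice of norm, $G$ and $F(\cdot|G)$ have the same $p$th moment:
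\begin{equation}
\label{eq:identity}
M(G):=\sum_{k=1}^Kw_k\|\btheta_k\|^p=\int|x|^p\,dF(x|G)=W_p^p(F(\cdot|G),\{0\}).
\end{equation}

\begin{lemma}
\label{lem:select}
Let $G_m=\sum_{k=1}^Kw_{mk}\{\btheta_{mk}\}\in\GG_K$ have $M(G_m)$ bounded.
Along some subsequence, $w_{mk}\to w_k$ for every $k$, and $\btheta_{mk}\to\btheta_k\in\Theta$ for every $k$ in $J=\{k:w_k>0\}$.
Moreover, $G=\sum_{k\in J}w_k\{\btheta_k\}$ belongs to $\GG_K$, and $F(\cdot|G_m)\cd F(\cdot|G)$ along this subsequence.
\end{lemma}

\begin{proof}
By the Bolzano--Weierstrass theorem, we may assume that the weights converge; their limits sum to $1$.
For $k\in J$, the inequality $w_{mk}\|\btheta_{mk}\|^p\leq M(G_m)$ bounds $\btheta_{mk}$, so we may assume that it converges in the closed set $\Theta$.
If $h$ is bounded and continuous, so is $\btheta\mapsto\EE h(\mu+\sigma Y)$.
Hence
\[
\sum_{k=1}^Kw_{mk}\,\EE h(\mu_{mk}+\sigma_{mk}Y)\to\sum_{k\in J}w_k\,\EE h(\mu_k+\sigma_kY).\qedhere
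\]
\end{proof}

The existence of an MWDE is a by-product.
Along a minimizing sequence $G_m$ for \eqref{eq:mwde}, $M(G_m)$ is bounded by \eqref{eq:identity} and the triangle inequality.
The limit $G$ given by the lemma is then a minimizer, because $\eta_m\cd\eta$ implies $W_p(F_N,\eta)\leq\liminf_mW_p(F_N,\eta_m)$ \citep[Remark 6.12]{villani09}.
This semicontinuity plays no part in the proof of consistency.

\subsection{Consistency of MWDE}

Call the model identifiable if $G\mapsto F(\cdot|G)$ is injective on $\GG_K$.
As in \citet{zhangchen}, zero scales are included.
This is no stronger than identifiability with positive scales: the subpopulations with $\sigma=0$ are exactly the atoms of $F(\cdot|G)$, so they can be read off and removed, and any remainder renormalized.

The following statement contains Theorem 2.1 of \citet{zhangchen}.
Their version also assumes that $f_0$ is bounded and continuous and that the sampled mixture has order $K$, and its first conclusion asserts only $G_m\cd G^*$.

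\begin{thm}
\label{thm:main}
Suppose that $p\geq1$, $\EE|Y|^p<\infty$, and the model is identifiable.
Let $G^*\in\GG_K$, and let $x_1,x_2,\ldots$ be IID from $F^*=F(\cdot|G^*)$.
\begin{enumerate}
\item If $G_m\in\GG_K$ and $W_p(F(\cdot|G_m),F^*)\to0$, then $W_p(G_m,G^*)\to0$, and in particular $G_m\cd G^*$.
\item Almost surely, $W_p(F(\cdot|\hat G_N),F^*)\to0$ as $N\to\infty$.
\item Almost surely, $W_p(\hat G_N,G^*)\to0$ as $N\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $G^*$ competes in \eqref{eq:mwde},
\[
W_p(F(\cdot|\hat G_N),F^*)\leq W_p(F(\cdot|\hat G_N),F_N)+W_p(F_N,F^*)\leq2W_p(F_N,F^*).
\]
Property 4 gives Conclusion 2.
Conclusion 3 follows by applying Conclusion 1 along each sample path.

For Conclusion 1, it suffices to show that every subsequence has a further subsequence along which $W_p(G_m,G^*)\to0$.
By \eqref{eq:identity} and the triangle inequality,
\begin{equation}
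\label{eq:limit}
\sum_{k=1}^Kw_{mk}\|\btheta_{mk}\|^p=M(G_m)\to M(G^*).
\end{equation}
We may therefore take the further subsequence from Lemma~\ref{lem:select}.
Its limit $G$ satisfies $F(\cdot|G)=F^*$ by Property 1, so $G=G^*$ by identifiability.

The sum of the terms of \eqref{eq:limit} with $k\in J$ thus already tends to $M(G)=M(G^*)$, and the remaining terms must tend to $0$.
Put $\btheta_k=\bm 0$ for $k\notin J$, and let $H_m=\sum_{k=1}^Kw_{mk}\{\btheta_k\}$.
By Property 2,
\[
W_p^p(G_m,H_m)\leq\sum_{k\in J}w_{mk}\|\btheta_{mk}-\btheta_k\|^p+\sum_{k\notin J}w_{mk}\|\btheta_{mk}\|^p\to0.
\]
By Property 3, $W_p(H_m,G^*)\to0$.
Hence $W_p(G_m,G^*)\to0$.
\end{proof}

Conclusions 2 and 3 hold on the single event $\{W_p(F_N,F^*)\to0\}$, for all choices of minimizers at once.
No uniqueness or measurable selection is involved.

The argument does not depend on the dimension, so it also yields Theorem 2.2 of \citet{zhangchen}.
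Index the normal distribution $N(\bmu,\Sigma)$ on $\RR^d$ by $\btheta=(\bmu,A)$, where $A=\Sigma^{1/2}$ is symmetric and positive semidefinite, and let $\Theta$ be the set of such pairs.

\begin{thm}
\label{thm:normal}
For finite normal mixtures on $\RR^d$ and any $p\geq1$, an MWDE exists and the three conclusions of Theorem~\ref{thm:main} hold, with any norm on $(\bmu,A)$ as the ground distance.
If $G^*$ has order exactly $K$, they hold for every ground distance that induces the usual topology on $\Theta$, such as the Euclidean distance between the pairs $(\bmu,\Sigma)$.
\end{thm}

\begin{proof}
Let $Y$ be standard normal in $\RR^d$.
Then $\|\btheta\|=\{\EE|\bmu+AY|^p\}^{1/p}$ is a norm on the finite-dimensional space of pairs with $A$ symmetric, and $\Theta$ is a closed subset containing $\bm0$.
A finite normal mixture, with singular covariances allowed, determines its mixing distribution (\citealp[Proposition 2]{delon}; the result goes back to \citealp{yakowitz}).
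The preceding proofs therefore apply with $\bmu+AY$ in place of $\mu+\sigma Y$.

If $G^*$ has $K$ support points, then $G=G^*$ forces $J=\{1,\ldots,K\}$.
Every $\btheta_{mk}$ then converges to $\btheta_k$ along the subsequence, and Properties 2 and 3 give $W_p(G_m,G^*)\to0$ for any of the stated ground distances.
\end{proof}

\section{Comparison with the Original Proof}
\label{sec:compare}

Both proofs follow the usual plan for minimum distance estimators: apply the triangle inequality, select a subsequence, and identify its limit.
The savings come in carrying out that plan.

\begin{enumerate}
\item
\citet{zhangchen} select the subsequence by Helly's lemma and distinguish two cases, according to whether the limit has full mass.
Both cases involve passing to the limit inside $W_p$.
This needs further justification, since $W_p$ is not weakly continuous and is undefined between measures of unequal mass.
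Lemma~\ref{lem:select} selects finitely many real sequences, and its limit always has full mass.

\item
They infer Conclusion 3 from $\hat G_N\cd G^*$.
On an unbounded parameter space this takes an additional argument.
For example, $(1-m^{-1})\{(0,1)\}+m^{-1}\{(m,1)\}$ converges to $\{(0,1)\}$ in distribution but not in $W_p$.
Here the limit \eqref{eq:limit}, which supplies the subsequence, also supplies the convergence in $W_p$.

\item
Their Conclusion 2 uses the Glivenko--Cantelli theorem and the theorem that weak convergence together with convergence of $p$th moments implies convergence in $W_p$ \citep[Theorem 7.12]{villani03}.
The two explicit couplings in Properties 2 and 3, with the strong law of large numbers, replace both.

\item
They prove existence by treating vanishing weights, diverging scales, and diverging locations in turn.
They handle multivariate normal mixtures by a separate argument with one-dimensional projections, which they present informally.
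Identity \eqref{eq:identity} and Lemma~\ref{lem:select} serve for both results.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

A location-scale parameter can be regarded as the random variable $\mu+\sigma Y$ and measured in $L^p$.
With this norm, Wasserstein convergence of the mixtures fixes the limiting $p$th moment of the mixing distributions, and the unbounded parameter space causes no further trouble.
The consistency of the MWDE then follows from identifiability, the Bolzano--Weierstrass theorem, and the strong law of large numbers.
Like the original theorem, the result gives no rate of convergence.

\section*{Appendix}

{\bf Proof of Property 4.}
We recall the standard discretization argument.
Fix $\epsilon>0$.
Simple functions are dense in $L^p$, so some Borel map $q:\RR^d\to\RR^d$ with finitely many values satisfies $\EE|x_1-q(x_1)|^p\leq\epsilon^p$.
Let $Q$ be the distribution of $q(x_1)$, and let $Q_N=N^{-1}\sum_{n=1}^N\{q(x_n)\}$.
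The coupling $(q(x_1),x_1)$ shows that $W_p(Q,F)\leq\epsilon$.
By the triangle inequality and Property 2,
\[
W_p(F_N,F)\leq\Big\{\frac1N\sum_{n=1}^N|x_n-q(x_n)|^p\Big\}^{1/p}+W_p(Q_N,Q)+\epsilon.
\]
By the strong law of large numbers, almost surely the first term has a limit of at most $\epsilon$ and the finitely many weights of $Q_N$ converge to those of $Q$.
Property 3 then gives $\limsup_NW_p(F_N,F)\leq2\epsilon$ almost surely.
Now take $\epsilon=1,1/2,1/3,\ldots$. \qed

\end{document}
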